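# Rank criterion for penalty boundary algorithms in non-convex optimal control with linear dynamics

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-convex optimal control; Infeasible initial point; Penalty function; Rank criterion; Trajectory planning; Circular flow

## Abstract

A penalty method started from an infeasible trajectory can stop at an infeasible local minimizer, however large its weights are. This paper gives a sharp criterion under which a suitable penalty excludes that outcome. The dynamics are linear, and the constrained outputs are scalars, or vectors with the same dynamics on every axis. Output $i$ must avoid an arbitrary open set that fills at most a fraction $p_i$ of every ball of some fixed radius. If the fractions of every group of constraints add up to less than the rank of that group, then all the sets can be avoided, and every local minimizer of an explicit penalty avoids them. A boundary algorithm reaches any positive violation tolerance from any initial point in a number of steps bounded in advance. Linear state and input constraints are preserved if they hold initially with a stated margin. For scalar outputs and periodic sets, the criterion is necessary, apart from the case of equality, for any separable periodic $C^{1,1}$ penalty that works for all offsets and linear costs. As an application, every $(4h+2)$-edge-connected graph has a circular $(2+1/h)$-flow. This connectivity is optimal for $h\ge5$.

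## 1. Introduction

Direct methods turn an optimal control problem into a finite-dimensional program, and keep-out constraints make that program non-convex. Sequential convex programming, which is closely related to the concave-convex procedure [1], treats it through a series of convex problems. For onboard use, such a method should need no hand-made initial guess and should have a known bound on its work.

Several improvements have been made toward this goal. Lipp and Boyd [2] admit infeasible starts by penalizing slack variables. Mao et al. [3] linearize each constraint at a projection onto its boundary. Zhang, Jin and Li [4] combine an exact penalty with boundary linearization, and obtain convergence to a Karush-Kuhn-Tucker point under suitable conditions. In general, however, the limit of a penalty iteration need not be feasible [5,6]. This paper takes up the question that [4] suggests: **for which problems can a penalty be trusted from every infeasible initial point?**

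Two classical theories give points outside many forbidden sets. The plank theorems of Bang [7] and Ball [8,9] bound the total size of the sets; see [10,11] for the present state of that subject. They do not apply to unbounded obstacle fields of positive density. The Lovász local lemma and its algorithmic form [12,13] allow positive density, but need each constraint to be independent of most of the others. Under dense coupling they give no more than the union bound $\sum_i p_i<1$.

The criterion proved here replaces the number 1 in the union bound by the number of degrees of freedom:
$$\sum_{i\in S}p_i<\operatorname{rk}(S)\qquad\text{for every nonempty group } S \text{ of constraints.}$$
For the linear model of Section 2, the contributions are as follows.

- Under this criterion, an explicit penalty has no local minimizer in any keep-out set. Its weights come from one convex program. The sets may overlap and need not be convex, and no constraint qualification is used.
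- A boundary algorithm has a priori bounds on its number of steps and its final cost. It preserves linear inequality constraints that have enough initial margin.
- The criterion is sharp. For scalar outputs and periodic sets, its non-strict form is necessary for a whole class of separable penalties, whatever the coupling matrix is.
- Every $k$-edge-connected graph with $k\ge3$ has circular flow number less than $2k/(k-2)$. To our knowledge, the best previous connectivity for Jaeger's $(2+1/h)$-flow problem was $6h$ [14]. It becomes $4h+2$.

Several ingredients are borrowed. Finding an uncovered point as an extremum goes back to Bang [7], and logarithmic potentials underlie the proof in [15]. Averaging over a sphere to exclude collisions is Marchal's idea [16]. The scaling in Lemma 1 is a variant of the theorem of Barthe and Forster [17,18]. The step length is that of Muller's walk on spheres [19], and Lemma 3 is a John–Nirenberg type estimate.

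Section 2 states the model. Section 3 constructs the penalty and the algorithm. Section 4 proves the main results. Section 5 gives analytical examples and the flow theorem, and Section 6 concludes.

## 2. Problem statement

### 2.1. Problem model

Consider the discrete system $x(k+1)=A_kx(k)+B_ku(k)$ on a finite horizon, with consistent linear initial and final conditions. Its trajectories form an affine space. After this space is parametrized by a free variable $y$, the problem takes the following form.

**P0:**
$$
\begin{aligned}
\min_{y\in\mathbb R^{n\times d}}\quad & J(y)\\
\text{s.t.}\quad & s_i(y):=y^Ta_i+b_i\notin O_i, && i=1,\dots,m,\\
& \langle c_l,y\rangle\le\beta_l, && l=1,\dots,\nu .
\end{aligned}\tag{1}
$$

Here $a_i\in\mathbb R^n$, $b_i\in\mathbb R^d$, each $O_i\subset\mathbb R^d$ is open, $c_l\ne0$, and $\langle c,y\rangle=\operatorname{tr}(c^Ty)$.

The case $d=1$ covers arbitrary linear dynamics with scalar outputs. The case $d\ge2$ covers vehicles whose dynamics and boundary conditions have the same form on every axis. Then $s_i$ can be a position, or a difference of two positions, at a sample time. The linear inequalities are called *side constraints*, and $\nu=0$ is allowed. Cone constraints can be included through inscribed polyhedra.

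**Assumption 1.** $J$ is twice continuously differentiable, and for some $H\succ0$,
$$D^2J(y)[v,v]\le \operatorname{tr}(v^THv)/d\qquad\text{for all } y,v.$$

**Assumption 2.** There are $p_i>0$ and $R_i>0$ such that
$$\operatorname{vol}\big(O_i\cap B(x,R_i)\big)\le p_i\operatorname{vol}B(x,R_i)\qquad\text{for all } x\in\mathbb R^d,$$
where $B(x,R)$ is the open Euclidean ball.

Every cost with a bounded Hessian satisfies Assumption 1. For $d=1$, a set of period 1 satisfies Assumption 2 with $R_i=1/2$ and $p_i$ its measure per period.

### 2.2. Failure of the depth penalty

The *depth* of constraint $i$ is $t_i(y)=\operatorname{dist}(s_i(y),\mathbb R^d\setminus O_i)$. For a convex obstacle, this is the slack left by linearizing at the nearest boundary point with a unit normal.

Take $s_1=s_2=y\in\mathbb R$, $O_1=(-3,1)$ and $O_2=(-1,3)$. Then $t_1+t_2=2$ on $[-1,1]$. Hence the infeasible point $0$ is a strict local minimizer of $y^2+\rho(t_1+t_2)$ for every weight $\rho$. The shape of the penalty therefore has to change.

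### 2.3. Rank criterion

For $S\subset\{1,\dots,m\}$, let $\operatorname{rk}(S)=\dim\operatorname{span}\{a_i:i\in S\}$.

**Assumption 3.** For some $\delta\in(0,1)$, with $\theta=1-\delta$,
$$\sum_{i\in S}p_i<\theta\operatorname{rk}(S)\qquad\text{for every nonempty } S. \tag{2}$$

There are finitely many sets $S$, so this is equivalent to the criterion in Section 1. It implies $a_i\neq0$ and $p_i<1$, so all depths are finite. For vectors in general position, the criterion only asks that every $p_i<1$ and that $\sum_ip_i<n$.

## 3. Penalty boundary algorithm

### 3.1. Penalty weights

The inequalities (2) are equivalent to one matrix inequality.

**Lemma 1.** *Fix $H\succ0$. Condition (2) holds if and only if there is $M\succ0$ such that*
$$H+\sum_jp_jw_ja_ja_j^T\preceq\theta M,\qquad w_j:=\frac1{a_j^TM^{-1}a_j}. \tag{3}$$

**Proof.** Assume (2). Put $q_j=p_j/\theta$, and for $\alpha\in\mathbb R^m$ define
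$$M(\alpha)=H/\theta+\sum_je^{\alpha_j}a_ja_j^T,\qquad f(\alpha)=\ln\det M(\alpha)-\sum_jq_j\alpha_j. \tag{4}$$
Expansion in principal minors of a Gram matrix gives
$$\det M(\alpha)=\sum_I C_I\exp\Big(\sum_{j\in I}\alpha_j\Big),\qquad C_I>0.$$
The sum runs over the index sets of linearly independent vectors, including the empty set. In particular, $f$ is convex.

For $u\ge0$ let $S_u=\{j:\alpha_j>u\}$. Scan the indices with $\alpha_j>0$ in decreasing order of $\alpha_j$, and keep each vector that is independent of those already kept. The resulting set $I$ satisfies $|I\cap S_u|=\operatorname{rk}(S_u)$ for all $u\ge0$.

Let $\varepsilon>0$ be the minimum of $\operatorname{rk}(S)-\sum_{j\in S}q_j$ over nonempty $S$, and let $C=\min_I\ln C_I$. Then
$$
\begin{aligned}
f(\alpha)&\ge C+\int_0^\infty\Big(\operatorname{rk}(S_u)-\sum_{j\in S_u}q_j\Big)du+\sum_jq_j\alpha_j^-\\
&\ge C+\varepsilon\max_j\alpha_j^++\sum_jq_j\alpha_j^- ,
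\end{aligned}
$$
where $\alpha_j^\pm\ge0$ are the positive and negative parts. So $f$ is coercive and has a minimizer $\alpha$. With $M=M(\alpha)$, stationarity gives $e^{\alpha_j}a_j^TM^{-1}a_j=q_j$, that is, $e^{\alpha_j}=q_jw_j$. This is (3) with equality.

Conversely, assume (3). The matrix $M^{-1/2}\big(\sum_{j\in S}p_jw_ja_ja_j^T\big)M^{-1/2}$ has rank $\operatorname{rk}(S)$ and trace $\sum_{j\in S}p_j$. Its eigenvalues are less than $\theta$, which gives (2). ∎

Fix any $M$ satisfying (3), and define the *repair directions* $z_i=w_iM^{-1}a_i$. They satisfy
$$a_i^Tz_i=1,\qquad z_i^TMz_i=w_i,\qquad \sum_i\frac{p_i}{w_i}z_iz_i^T\preceq\theta M^{-1}. \tag{5}$$

### 3.2. Penalty model

Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, with $\omega_1=2$. Define
$$K_R(x)=\int_{|x|}^R\frac{1-(r/R)^d}{\omega_dr^{d-1}}\,dr\quad\text{for } |x|<R,$$
and $K_R(x)=0$ otherwise. The penalty for $O_i$ is the convolution
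$$\varphi_i=K_{R_i}*\mathbf 1_{O_i}. \tag{6}$$
For $d=1$, the kernel is $(R-|x|)_+^2/(4R)$. Throughout, $\xi$ is uniform on the unit sphere of $\mathbb R^d$, and $\mathbb E$ is the average over $\xi$.

**Lemma 2.** *The function $\varphi_i$ is continuous, and $0\le\varphi_i\le R_i^2/(2d+4)$. If $d=1$, then also $\varphi_i\le p_iR_i^2/2$ and $|\varphi_i'|\le p_iR_i$. For all $x\in\mathbb R^d$ and $t\in\mathbb R$,*
$$\mathbb E\varphi_i(x+t\xi)-\varphi_i(x)\le \frac{p_it^2}{2d}. \tag{7}$$
*If $B(x,|t|)\subset O_i$, then $p_i$ may be replaced by $p_i-1$ in (7).*

**Proof.** The kernel is nonnegative and has integral $R^2/(2d+4)$. This gives continuity and the first bound. For $d=1$, use $K_R\le R/4$, $|K_R'|\le1/2$ and Assumption 2.

The flux of $\nabla K_R$ through the sphere of radius $r\le R$ is $(r/R)^d-1$. So the distributional Laplacian of $K_R$ is the uniform probability density on $B(0,R)$ minus the unit mass at $0$. By Assumption 2,
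$$\Delta\varphi_i\le p_i-\mathbf 1_{O_i}.$$
Thus $\varphi_i-p_i|x|^2/(2d)$ is superharmonic on $\mathbb R^d$, and $\varphi_i-(p_i-1)|x|^2/(2d)$ is superharmonic on $O_i$. The mean value inequality and continuity give both claims. ∎

Write $\Phi_i(y)=\varphi_i(s_i(y))$. Fix $\kappa>0$ such that $w_i\varphi_i\le\kappa p_i$ for all $i$. By Lemma 2, one can take
$$\kappa=\max_i\frac{w_iR_i^2}{(2d+4)p_i},\qquad\text{or, if } d=1,\qquad \kappa=\max_i\frac{w_iR_i^2}2 .$$

The penalty for a side constraint must not create new local minimizers inside the keep-out sets. It is therefore coupled to the functions $\Phi_j$. Put
$$\Gamma_{ij}=p_j(a_j^Tz_i)^2,\qquad \pi_i=p_i/w_i,\qquad \|u\|_\pi=\sum_i\pi_i|u_i|.$$
By (5), $\sum_i\pi_i\Gamma_{ij}\le\theta\pi_j$. So $\Gamma$ has operator norm at most $\theta$ for $\|\cdot\|_\pi$.

For each $l$, let $\gamma^l_i=|c_l^Tz_i|^2$ and $\|c_l\|_*^2=\operatorname{tr}(c_l^TM^{-1}c_l)$. Again by (5), $\|\gamma^l\|_\pi\le\|c_l\|_*^2$. Hence $u^l=\sum_{k\ge0}\Gamma^k\gamma^l$ satisfies
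$$u^l\ge0,\qquad u^l-\Gamma u^l=\gamma^l,\qquad \|u^l\|_\pi\le\|c_l\|_*^2/\delta. \tag{8}$$
Define $G_l=\sum_ju_j^l\Phi_j$ and $g_l=\kappa\|c_l\|_*^2/\delta$. Since $\Phi_j\le\kappa\pi_j$, we have $0\le G_l\le g_l$. Set
$$\Psi_l(y)=\exp\Big(\frac{\langle c_l,y\rangle-\beta_l}{\sqrt{8g_l}}\Big)\sqrt{1+\frac{G_l(y)}{g_l}} . \tag{9}$$
For $\mu\ge0$, the penalty problem is

**P1:**
$$\min_y\ F(y):=J(y)+\sum_jw_j\Phi_j(y)+\mu\sum_l\Psi_l(y). \tag{10}$$

### 3.3. Boundary step and algorithm

For a violated constraint, the algorithm compares the nearest boundary point with all other points at the same distance. For $d=1$ there are only two candidates, the boundary point and its mirror image.

**Algorithm 1.** The inputs are an initial point $y_0$, a weight $\mu$ and a tolerance $\eta>0$.

1. Find $M$ satisfying (3), for example by minimizing (4). Form $F$ and set $y=y_0$.
2. If $t_i(y)<\eta$ for all $i$, stop. Otherwise choose any $i$ with $t:=t_i(y)\ge\eta$.
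3. Choose a unit vector $e$ with $F(y+tz_ie^T)\le\mathbb EF(y+tz_i\xi^T)$, for example a minimizing one. Replace $y$ by $y+tz_ie^T$.
4. Optionally, replace $y$ by any point at which $F$ is no larger, such as the result of a convexified descent step. Return to Step 2.

If $O_i$ is the open $\eta$-neighbourhood of a physical obstacle, then $t_i(y)<\eta$ means that this obstacle is avoided exactly.

## 4. Convergence analysis

### 4.1. Main result

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) For every $\mu\ge0$, every local minimizer $y$ of $F$ satisfies $s_i(y)\notin O_i$ for all $i$.*

*Suppose in addition that $J$ has bounded sublevel sets and minimum $J_*$. Let $y_0$ satisfy*
$$\beta_l-\langle c_l,y_0\rangle\ge\sqrt{8\kappa/\delta}\;\|c_l\|_*\ln(3\nu),\qquad l=1,\dots,\nu, \tag{11}$$
*which is no restriction if $\nu=0$. Put $D=J(y_0)-J_*+\kappa\sum_ip_i$ and $\mu=2D$. Then:*

*(ii) P0 has a feasible point with $J(y)-J_*\le2D$.*

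*(iii) Algorithm 1 stops after at most*
$$\frac{4dD}{\delta\,\eta^2\min_iw_i} \tag{12}$$
*boundary steps. Every iterate satisfies the side constraints and $J(y)-J_*\le2D$.*

Feasibility does not depend on the cost. Applying (ii) with a quadratic cost and $\nu=0$ shows that **Assumptions 2 and 3 alone give a point that satisfies all the keep-out constraints.**

The proof rests on the following lemma.

**Lemma 3.** *Let $0<t\le t_i(y)$ and $y'=y+tz_i\xi^T$. Then $\mathbb E\Psi_l(y')\le\Psi_l(y)$ for every $l$, and*
$$\mathbb EF(y')\le F(y)-\frac{\delta w_it^2}{2d}. \tag{13}$$

**Proof.** We have $s_j(y')=s_j(y)+t(a_j^Tz_i)\xi$. Since $a_i^Tz_i=1$ and $B(s_i(y),t)\subset O_i$, Lemma 2 gives
$$\mathbb E\Phi_j(y')-\Phi_j(y)\le\frac{t^2}{2d}\big(\Gamma_{ij}-\mathbf 1_{\{j=i\}}\big). \tag{14}$$
By Assumption 1 and $\mathbb E\xi=0$, the average change of $J$ is at most $t^2z_i^THz_i/(2d)$. So the average change of $J+\sum_jw_j\Phi_j$ is at most
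$$\frac{t^2}{2d}\Big[z_i^T\Big(H+\sum_jp_jw_ja_ja_j^T\Big)z_i-w_i\Big]\le\frac{t^2}{2d}(\theta w_i-w_i),$$
where (3) and (5) were used. Inequality (13) follows once the claim about $\Psi_l$ is proved.

Put $\sigma=t^2\gamma_i^l/d$. By (8) and (14),
$$\mathbb EG_l(y')\le G_l(y)-\sigma/2.$$
Since $1+G_l/g_l\le2$, it follows that
$$\mathbb E\Big(1+\frac{G_l(y')}{g_l}\Big)\le\Big(1+\frac{G_l(y)}{g_l}\Big)\Big(1-\frac{\sigma}{4g_l}\Big)\le\Big(1+\frac{G_l(y)}{g_l}\Big)e^{-\sigma/(4g_l)}. \tag{15}$$

The odd moments of $\xi_1$ vanish, and
$$\mathbb E\xi_1^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k}.$$
Therefore $\mathbb Ee^{v^T\xi}\le e^{|v|^2/(2d)}$ for all $v$. As $\langle c_l,y'-y\rangle=t(c_l^Tz_i)^T\xi$, we get
$$\mathbb E\exp\Big(\frac{2\langle c_l,y'-y\rangle}{\sqrt{8g_l}}\Big)\le e^{\sigma/(4g_l)}. \tag{16}$$
Apply the Cauchy–Schwarz inequality to the two factors of $\Psi_l(y')$ in (9). The exponentials in (15) and (16) cancel, so $\mathbb E\Psi_l(y')\le\Psi_l(y)$. ∎

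**Proof of Theorem 1.** If $s_i(y)\in O_i$, then $t_i(y)>0$, and (13) holds for arbitrarily small $t$. So $y$ is not a local minimizer. This proves (i).

By (11), $\Psi_l(y_0)\le\sqrt2/(3\nu)$ for every $l$. Also $\sum_jw_j\Phi_j\le\kappa\sum_jp_j$. Hence
$$F(y_0)-J_*\le D+\frac{2\sqrt2}{3}D<2D.$$
Let $F(y)\le F(y_0)$. All the penalty terms are nonnegative, so $J(y)-J_*<2D$ and $\sum_l\Psi_l(y)<1$. By (9), the second inequality forces $\langle c_l,y\rangle<\beta_l$ for all $l$.

The function $F$ is continuous and has bounded sublevel sets, so it has a global minimizer. That point satisfies $F\le F(y_0)$ and, by (i), avoids all the keep-out sets. This proves (ii).

By (13), each boundary step lowers $F$ by at least $\delta\eta^2\min_iw_i/(2d)$, and Step 4 never raises it. The total decrease is less than $2D$. This proves (iii). ∎

### 4.2. Necessity of the rank criterion

Let $d=1$ and $\nu=0$, and let the sets have period 1. The penalties $w_i\varphi_i$ are then periodic with Lipschitz derivative. They do not depend on the offsets $b_i$, and Theorem 1(i) holds for every linear cost. No penalty of this kind works beyond the rank criterion.

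**Theorem 2.** *Let $d=1$, and let $a_1,\dots,a_m$ span $\mathbb R^n$. Let $O_i$ be open and $1$-periodic, with measure $p_i\in(0,1)$ per period. Let $\psi_i$ be $1$-periodic functions with Lipschitz derivatives. Suppose that for all $b\in\mathbb R^m$ and $c\in\mathbb R^n$, every local minimizer of*
$$c^Ty+\sum_j\psi_j(a_j^Ty+b_j) \tag{17}$$
*satisfies $a_i^Ty+b_i\notin O_i$ for all $i$. Then $\sum_{i\in S}p_i\le\operatorname{rk}(S)$ for every $S$.*

**Proof.** No $\psi_i$ is constant. Otherwise, take $c=0$, take $b_i\in O_i$, and let every other $b_j$ minimize $\psi_j$. Then $y=0$ is an infeasible minimizer.

So $h_j=\operatorname{ess\,sup}\psi_j''>0$ for all $j$. Put $W=\sum_jh_ja_ja_j^T\succ0$ and $\ell_j=h_ja_j^TW^{-1}a_j$. The trace argument in Lemma 1 gives $\sum_{j\in S}\ell_j\le\operatorname{rk}(S)$. It suffices to show that $p_i\le\ell_i$ for every $i$.

Suppose that $\ell_i<p_i$. Then $W-(h_i/p_i)a_ia_i^T\succ0$. The integral of $\psi_i''$ over a period is zero, so its mean on $O_i$ is at least $h_i-h_i/p_i$. Choose $b_i\in O_i$ at which $\psi_i''$ exists and is at least this number. For $j\ne i$, choose $b_j$ at which $\psi_j''$ exists and exceeds $h_j-\varepsilon$.

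For small $\varepsilon$, the matrix $\sum_j\psi_j''(b_j)a_ja_j^T$ is positive definite. Take $c=-\sum_j\psi_j'(b_j)a_j$. The second-order expansion of (17) shows that the infeasible point $y=0$ is a strict local minimizer, a contradiction. ∎

The criterion is also sharp for the existence of a feasible point. Place $N\ge3$ vehicles on a closed route of length 1, with required separation $\rho<1/2$. Each difference $y_u-y_v$ must avoid a periodic set of density $2\rho$.

Regard a group $S$ of these constraints as a graph whose components have $n_1,n_2,\dots$ vertices. Then $\operatorname{rk}(S)=\sum_k(n_k-1)$ and $|S|\le N\operatorname{rk}(S)/2$, with equality for the complete graph. So the criterion reads $N\rho<1$, while the problem is infeasible if $N\rho>1$. Thus $\operatorname{rk}(S)$ cannot be replaced by $(1+\varepsilon)\operatorname{rk}(S)$ for any $\varepsilon>0$.

### 4.3. Nonlinear outputs

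For nonlinear dynamics, the outputs are nonlinear functions of the inputs. In that case the following pointwise version of Theorem 1(i) holds.

**Proposition 1.** *Let $d=1$, and let Assumptions 1 and 2 hold. Let each $s_j$ be twice continuously differentiable, with $\pm\nabla^2s_j(y)\preceq Q_j$. Fix weights $w_j>0$ and put*
$$W(y)=H+\sum_jp_jw_j\big(\nabla s_j\nabla s_j^T+R_jQ_j\big).$$
*If $w_i\nabla s_i^TW(y)^{-1}\nabla s_i>1$ whenever $s_i(y)\in O_i$, then every local minimizer of $J+\sum_jw_j\varphi_j(s_j)$ avoids all the keep-out sets.*

**Proof.** Let $s_i(y)\in O_i$. Put $z=W(y)^{-1}\nabla s_i$ and $\lambda=z^T\nabla s_i=z^TW(y)z$. We have $\varphi_j''\le p_j-\mathbf 1_{O_j}$ and $|\varphi_j'|\le p_jR_j$. So the average change of the function over the two points $y\pm tz$ is at most
$$\frac{t^2}2(\lambda-w_i\lambda^2)+o(t^2).$$
This is negative for small $t$, because $w_i\lambda>1$. ∎

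## 5. Examples and applications

### 5.1. Single system with input limits

Let $d=1$, and let $y$ be the input sequence of a system with a free final state. Suppose that the map from inputs to constrained outputs has $\ell_2$ gain at most $\bar a$, and that $|a_i|\ge \underline a>0$. Let Assumption 2 hold with a common radius $R$ and a common density $p\le \underline a^2/(2\bar a^2)$.

Then (3) holds with $M=I$, $H=I/4$ and $\delta=1/4$, and one can take $\kappa=R^2/(2\underline a^2)$. With $J=|y-y_0|^2/8$, Theorem 1 gives at most
$$4mR^2/\eta^2$$
boundary steps. Bounds on individual inputs are preserved if $y_0$ satisfies them with margin $4(R/\underline a)\ln(3\nu)$. The number of steps is thus linear in the number of constraints, and the margin is logarithmic.

For comparison with plank theory, let the $a_i$ form $B$ orthonormal bases of $\mathbb R^n$, and let each $O_i$ be an interval of half-width $r$. Take $R=2Br$. Then the cube $[-1,1]^n$ contains a feasible point whenever $r\le1/(8B\ln(6n))$. The hypothesis of Ball's theorem [8] is $\sum_ir/\|a_i\|_1\le1$, which requires $r\le1/(B\sqrt n)$.

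### 5.2. Multi-robot trajectory planning

Consider $N$ robots in $\mathbb R^d$. To each nominal trajectory add $\tau^2(1-\tau)^2P(\tau)$, where $P$ is a vector polynomial of degree less than $r$, chosen separately for each robot. Impose the constraints at $T\ge r$ distinct times in $(0,1)$.

At each time, let the obstacles have density at most $p_o$. Let the robots be separated by $\rho$, which corresponds to density $p_s=(\rho/R)^d$ at a radius $R\ge\rho$. The rank criterion holds whenever
$$p_o+\frac N2p_s<\frac rT. \tag{18}$$

To see this, choose $\alpha$ strictly between the two sides of (18). The evaluation vectors $v_\tau\in\mathbb R^r$ are in general position. So Lemma 1 gives $M_0\succ0$ with
$$\alpha V\prec M_0,\qquad V:=\sum_\tau \frac{v_\tau v_\tau^T}{v_\tau^TM_0^{-1}v_\tau}.$$
The constraint vectors are $e_u\otimes v_\tau$ and $(e_u-e_{u'})\otimes v_\tau$. For $M=I_N\otimes M_0$, the sum in (3) equals $(p_oI+p_sL/2)\otimes V$, where $L\preceq NI$ is the Laplacian of the complete graph. This sum is $\prec M$. Hence (3) holds for some $H$ and $\delta$, and Lemma 1 gives the criterion.

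The union bound would require $T\big(Np_o+\binom N2p_s\big)<1$, which is stricter by a factor of about $Nr$.

### 5.3. Network flows

A *circulation* on an oriented graph assigns real values to the edges so that flow is conserved at every vertex. A *circular $r$-flow* is a circulation with $1\le|f(e)|\le r-1$ on every edge.

Jaeger [20] conjectured that every $4h$-edge-connected graph has a circular $(2+1/h)$-flow. After work of Thomassen [21], Lovász, Thomassen, Wu and Zhang [14] proved this conclusion for $6h$-edge-connected graphs. Han, Li, Wu and Zhang [22] disproved the conjecture. For every $h\ge5$, they constructed $(4h+1)$-edge-connected graphs with no such flow. Theorem 1 closes the gap for these $h$.

**Theorem 3.** *For $k\ge3$, every finite $k$-edge-connected graph has a circular $r$-flow for some $r<2k/(k-2)$. In particular, for every integer $h\ge1$, every $(4h+2)$-edge-connected graph has a circular $(2+1/h)$-flow.*

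**Proof.** Choose a basis of the space of circulations of $G=(V,E)$, and write $f(e)=a_e^Ty$. Let $S\subset E$ be nonempty, and let $G-S$ have $c$ components. The circulations of $G$ form a space of dimension $|E|-|V|+1$. Those that vanish on $S$ form a space of dimension $|E|-|S|-|V|+c$. Hence
$$\operatorname{rk}(S)=|S|-c+1.$$
If $c\ge2$, at least $k$ edges of $S$ leave each component, so $c\le2|S|/k$. In this case, and also if $c=1$,
$$\operatorname{rk}(S)>(1-2/k)|S|.$$
So there is $p\in(1-2/k,1)$ with $p|S|<\operatorname{rk}(S)$ for every nonempty $S$.

Apply Theorem 1(ii) with $d=1$, $\nu=0$, a quadratic cost, $R_e=1/2$ and
$$O_e=\{x:\operatorname{dist}(x,\mathbb Z)<p/2\}.$$
It gives a circulation $f$ whose fractional parts all lie in $[p/2,\,1-p/2]$.

The circulations $g$ with $\lfloor f\rfloor\le g\le\lceil f\rceil$ form a nonempty polytope. Its vertices are integral, because the incidence matrix of an oriented graph is totally unimodular [23]. For such a vertex $g$,
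$$p/2\le|f(e)-g(e)|\le1-p/2\qquad\text{for every edge } e.$$
Thus $r(f-g)$ is a circular $r$-flow with $r=2/p<2k/(k-2)$. For $k=4h+2$, this bound equals $2+1/h$. ∎

For $k=3$, this recovers the 3-edge-connected case of Seymour's 6-flow theorem [24]. For $k=6$, it recovers the 3-flow theorem of [14]. Both hold here with strict inequality.

## 6. Conclusion

For the linear model P0, a penalty can be trusted from an infeasible initial point whenever every group of keep-out constraints has less total density than rank. For scalar periodic problems, this is the exact threshold, apart from equality, for the separable penalties of Theorem 2. The algorithm gives a cost bound rather than an optimal trajectory, and its output can start a feasible sequential convex programming method. Its step bound depends on the weights $w_i$, and the constraints are enforced at the sample times. Vector outputs with different dynamics on different axes remain open, as do nonlinear dynamics beyond Proposition 1.
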